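\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,algorithm,bm,cite,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal Rates for Distributed Optimization with\\ Consensus-based Frank-Wolfe Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast consensus-based Frank-Wolfe dynamics can solve smooth convex problems over a weight-balanced digraph with $N$ agents. The answer is governed by $\tau$, the largest expected time that a random walk needs to reach a set containing half of the agents. The centralized flow becomes arbitrarily fast when its gain is raised. In contrast, we prove that on every graph the worst-case error at time $t$ is at least of order $\tau C/t$, where $C$ is the curvature of the costs. This holds for constant, adaptive and arbitrarily large gains, and for every linear estimator of the gradient. We design a buffered dynamics that attains the bound on all undirected graphs and circulant digraphs, and within a factor $O(\log N)$ on all other weight-balanced digraphs. Both results carry over to discrete time. Finally, we find the rate of the dynamics of Chen, Yi, Hong and Chen. It is optimal up to logarithms on undirected graphs, but its network factor on digraphs is the cube of the hitting time, and no decreasing gain improves this on the directed ring.
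\end{abstract}

\section{Introduction}

In distributed constrained optimization, a group of agents minimizes the average of private costs by exchanging information over a network. When projections on the feasible set are expensive, the Frank-Wolfe (FW) method \cite{fw} is attractive, since it only minimizes linear functions. It is also affine invariant and needs no smoothness constant \cite{jaggi}. Its continuous-time version \cite{jg} has a further advantage. With gain $\beta(t)$, the error decays like $\exp(-\int_0^t\beta)$, so the $1/k$ barrier of the discrete method \cite{jaggi,lan} disappears.

The usual distributed versions combine a consensus step with an FW step along an estimate of the global gradient. Wai et al.\ \cite{wai} proved an $O(1/k)$ rate for such a scheme on undirected graphs, and stochastic variants were given in \cite{jiang,hou}. Chen, Yi, Hong and Chen \cite{chen} introduced a continuous-time dynamics with gradient tracking for weight-balanced digraphs, and showed that its error tends to zero under a vanishing gain. For its discretization on undirected graphs they gave an $O(1/k)$ bound with network factor $N/(1-\lambda)^2$, where $1-\lambda$ is the spectral gap. They asked for the rate of the continuous-time dynamics, and whether constant or self-adaptive gains can be used.

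Behind these questions lies a more basic one: how much of the speed of the centralized flow survives on a given network? Existing lower bounds \cite{as,scaman} rely on information moving one edge per round. They do not apply to a flow, in which every agent influences every other immediately and calls its oracle a continuum of times. Recent worst-case analyses of gradient tracking \cite{tian,alg} treat gradient steps rather than FW steps. We answer the question for the consensus-based architecture.

\subsection*{Contributions}

First, we prove a lower bound of order $\tau C/t$ on \emph{every} weight-balanced digraph (Theorem~\ref{t:low}). The gain may be chosen by any rule, and the agents may see all past gradients of all agents without delay. Even if each agent adapts its own gain, the order $1/t$ cannot be improved.

Second, we attain this bound by giving each agent a private buffer (Theorem~\ref{t:up}). The messages are of the same size as in \cite{chen}. The discretization uses one gradient, one linear minimization and one exchange per iteration, and it has a matching lower bound that also covers the one-round scheme of \cite{wai} (Theorem~\ref{t:disc}). Thus the network enters through a hitting time, which can be much smaller or much larger than the inverse spectral gap.

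Third, we determine the rate of the dynamics in \cite{chen} (Theorems~\ref{t:old} and~\ref{t:ring}). On the directed ring its best rate under decreasing gains is of order $N^3/t$, while the buffered dynamics achieves the optimal $N/t$.

Several ingredients have known origins. Hitting times of large sets, and the use of a random stopping time to mix a nonreversible chain, come from \cite{ps,oliveira}. Adding local states is a lifting in the spirit of \cite{clp}. Our hard instance builds on the sparsity argument of \cite{jaggi,lan} and on smoothed maxima as in \cite{gn}. Instability caused by complex Laplacian eigenvalues was observed for saddle-point dynamics in \cite{gc}.

\subsection*{Paper Organization}

Section~\ref{s:form} states the problem and the dynamics. Section~\ref{s:main} proves the upper and lower bounds. Section~\ref{s:ex} treats examples, including the directed ring, and Section~\ref{s:disc} discusses the scope of the results.

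\subsection*{Notations}

We write $u\lesssim v$ if $u\le cv$ for an absolute constant $c$. For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the largest absolute row sum and column sum. The averaging matrix of the appropriate size is $\Pi$. Matrices act blockwise on stacked vectors, and a bar denotes the average over the agents.

\section{Distributed Projection-free Dynamics}\label{s:form}

This section introduces the two quantities that determine the rate, and then the dynamics and their discretization.

\subsection{Problem Formulation}

The agents $\mathcal V=\{1,\dots,N\}$, with $N\ge2$, solve
\begin{equation}
F^*=\min_{x\in\Omega}F(x),\qquad F=\frac1N\sum_{i=1}^Nf_i .
\end{equation}
Agent $i$ receives from agent $j\ne i$ with weight $a_{ij}\ge0$. The Laplacian is given by $(\mathcal Lu)_i=\sum_ja_{ij}(u_i-u_j)$. The following assumption is in force throughout.

\begin{assumption}\
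\begin{itemize}
\item $\Omega\subset\mathbb R^n$ is nonempty, convex and compact.
\item Each $f_i:\mathbb R^n\to\mathbb R$ is convex and differentiable, with a Lipschitz gradient on $\Omega$.
\item The digraph is strongly connected, and $\sum_ja_{ij}=\sum_ja_{ji}\le1$ for all $i$.
\end{itemize}
\end{assumption}
The bound on the weights only fixes the unit of time. We measure directions and gradients by
\[
\|d\|=\inf\{s\ge0:d\in s(\Omega-\Omega)\},\qquad \|g\|_*=\max_{x,y\in\Omega}g^T(x-y).
\]
Let $C_i$ be the least constant with $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le C_i\|x-y\|$ on $\Omega$. The \emph{curvature} is $C=\frac1N\sum_iC_i$. It is affine invariant. If the gradients are $\kappa$-Lipschitz in a norm in which $\Omega$ has diameter $D$, then $C\le\kappa D^2$.

For a nonempty $S\subseteq\mathcal V$, let $h^S\ge0$ be the solution of
\begin{equation}\label{e:h}
h^S_i=0\quad(i\in S),\qquad(\mathcal Lh^S)_i=1\quad(i\notin S).
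\end{equation}
Then $h^S_i$ is the expected time to reach $S$ from $i$, for the walk with jump rates $a_{ij}$. The \emph{hitting time} of the graph is
\[
\tau=\max_{|S|\ge N/2}\ \max_i\ h_i^S .
\]
Taking $S=\mathcal V\setminus\{i\}$ shows that $\tau\ge1$. Let $\tau'$ be the hitting time of the reversed graph, and fix an integer $\hat\tau\ge\max\{\tau,\tau'\}$. We have $\tau'=\tau$ whenever the graph is isomorphic to its reverse, as undirected graphs and circulant digraphs are. In general $\tau'\lesssim\tau\ln N$, by Lemma~\ref{l:hit} below.

For a trajectory $x_i(t)$ we put $g_i^0=\nabla f_i(x_i(0))$ and
\[
e(t)=F(\bar x(t))-F^*,\qquad E_0=e(0)+\frac1N\sum_i\|g_i^0-\bar g^0\|_* .
\]

\subsection{Distributed Projection-free Dynamics}

The dynamics of \cite{chen} starts from $x_i(0)\in\Omega$ and $y_i(0)=0$, and reads
\begin{equation}\label{e:old}
\begin{aligned}
\dot x_i&=\sum_ja_{ij}(x_j-x_i)+\beta(t)(v_i-x_i),& v_i&\in\arg\min_{v\in\Omega}z_i^Tv,\\
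\dot y_i&=\sum_ja_{ij}(z_j-z_i),& z_i&=y_i+\nabla f_i(x_i).
\end{aligned}
\end{equation}
On a digraph, a disagreement may travel around a cycle many times before it fades, and the oracle can keep feeding it. Algorithm~\ref{a:new} damps such waves with buffers $p_i$ and $w_i$, which are never transmitted. It also evaluates the gradient at the slowly moving point $p_i$.

\begin{algorithm}[H]
\caption{Buffered Projection-free Dynamics for $i\in\mathcal V$}\label{a:new}
\textbf{Initialization:} $x_i(0)=p_i(0)\in\Omega$, \ $y_i(0)=w_i(0)=0$.

\textbf{Flow:} with $\alpha=1/(48\hat\tau)$ and $\beta(t)=2/(t+240\hat\tau)$,
\begin{align*}
\dot x_i&=\sum_ja_{ij}(x_j-x_i)+\alpha(p_i-x_i)+\beta(v_i-x_i),&
\dot p_i&=\alpha(x_i-p_i)+\beta(v_i-p_i),\\
\dot y_i&=\sum_ja_{ij}(z_j-z_i)+\alpha(w_i-y_i),&
\dot w_i&=\alpha(y_i-w_i),\\
z_i&=y_i+\nabla f_i(p_i),& v_i&\in\arg\min_{v\in\Omega}z_i^Tv .
\end{align*}
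\end{algorithm}

Solutions are absolutely continuous and satisfy the equations almost everywhere. They exist because the set of minimizers is convex, compact and upper semicontinuous in $z_i$ \cite{ac}. Our lower bound concerns a much larger family.

\begin{definition}\label{d:class}
A \emph{consensus-based FW trajectory} on $[0,T]$ satisfies
\begin{align*}
\dot x_i&=\sum_ja_{ij}(x_j-x_i)+\alpha(t)(p_i-x_i)+\beta_i(t)(v_i-x_i),\\
\dot p_i&=\alpha(t)(x_i-p_i)+\beta_i(t)(v_i-p_i),\qquad v_i\in\arg\min_{v\in\Omega}z_i^Tv,
\end{align*}
where $\alpha,\beta_i\ge0$ are integrable and
\[
z_i(t)\in\operatorname{span}\{\nabla f_j(x_j(s)),\nabla f_j(p_j(s)):j\in\mathcal V,\ s\le t\}.
\]
It has a \emph{common gain} if $\beta_1=\dots=\beta_N$.
\end{definition}
The gains and the directions $z_i$ may be chosen by any rule, even with full knowledge of the problem. The choice among the minimizers belongs to the oracle. The family contains Algorithm~\ref{a:new}, and it contains \eqref{e:old} with $\alpha=0$.

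\subsection{Discretization}

Stack $\bm X=(x,p)$, $\bm V=(v,v)$ and $\bm G=(g,g)$, where $g_i=\nabla f_i(p_i)$. Put $\bm Z=(y,w)+\bm G$, whose first half is $z$. Algorithm~\ref{a:new} becomes
\begin{equation}\label{e:stack}
\dot{\bm X}=-\mathcal M\bm X+\beta(\bm V-\bm X),\qquad
\dot{\bm Z}=-\mathcal M\bm Z+\dot{\bm G},\qquad
\mathcal M=\begin{bmatrix}\mathcal L+\alpha I&-\alpha I\\-\alpha I&\alpha I\end{bmatrix},
\end{equation}
with $\bm Z(0)=\bm G(0)$. For $0<\delta\le1/(1+\alpha)$, the matrix $W=I-\delta\mathcal M$ is doubly stochastic. The discrete scheme is
\begin{align}
\bm X^{k+1}&=(1-\eta^k)W\bm X^k+\eta^k\bm V^k,& v_i^k&\in\arg\min_{v\in\Omega}v^Tz_i^k,\label{e:dx}\\
\bm Z^{k+1}&=W\bm Z^k+\bm G^{k+1}-\bm G^k,& \bm Z^0&=\bm G^0,\label{e:dz}
\end{align}
with $p^0=x^0$. Each iteration sends $(x_i^k,z_i^k)$ to the neighbors once.

\section{Convergence Analysis}\label{s:main}

We treat Algorithm~\ref{a:new}, the lower bound, the discretization and the dynamics \eqref{e:old}, in this order.

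\subsection{Convergence Rate of Algorithm \ref{a:new}}

Denote the tracking error by $\varepsilon(t)=\frac1N\sum_i\|z_i(t)-\nabla F(\bar x(t))\|_*$.

\begin{theorem}\label{t:up}
Along every solution of Algorithm~\ref{a:new}, the points $x_i$ and $p_i$ stay in $\Omega$, and for $t>0$:
\begin{enumerate}[i).]
\item $\max_i\|x_i(t)-\bar x(t)\|\lesssim\hat\tau/t$;
\item $\varepsilon(t)\lesssim\hat\tau C/t+E_02^{-t/(240\hat\tau)}$;
\item $e(t)\lesssim\hat\tau C/t+E_0\hat\tau^2/t^2$.
\end{enumerate}
\end{theorem}

We use three lemmas, which are proved in the appendix. A matrix $P$ is called \emph{mixing} if $\|P-\Pi\|_\infty\le\frac12$ and $\|P-\Pi\|_1\le\frac12$.

\begin{lemma}\label{l:hit}
Every $u\in\mathbb R^N$ satisfies $\|u-\Pi u\|_\infty\le2\tau\|\mathcal Lu\|_\infty$. Moreover, $\tau'\le32\tau\lceil\log_2(2N)\rceil$.
\end{lemma}

\begin{lemma}\label{l:mix}
For $\alpha=1/(48\hat\tau)$ and $t_*=240\hat\tau$, both $e^{-\mathcal Mt_*}$ and $(I-\mathcal M/2)^{2t_*}$ are mixing.
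\end{lemma}

\begin{lemma}\label{l:rate}
Let $(\mathcal Q,\xi_i)=(\mathcal M,p_i)$ for Algorithm~\ref{a:new}, and $(\mathcal Q,\xi_i)=(\mathcal L,x_i)$ for \eqref{e:old}. Suppose that $e^{-\mathcal Qt_*}$ is mixing and $\beta(t)=2/(t+t_*)$. Then $x_i,\xi_i\in\Omega$ and
\begin{equation}\label{e:cons}
\|x_i(t)-\bar x(t)\|+\|\xi_i(t)-\bar x(t)\|\lesssim t_*\beta(t).
\end{equation}
Suppose also that, for some $\Lambda\ge1$ and all $t$,
\begin{equation}\label{e:speed}
\int_0^t2^{-(t-s)/t_*}\max_i\|\dot\xi_i(s)\|\,ds\lesssim\Lambda t_*\beta(t).
\end{equation}
Then $\varepsilon(t)\lesssim\Lambda Ct_*\beta(t)+E_02^{-t/t_*}$ and $e(t)\lesssim\Lambda t_*C/t+E_0t_*^2/t^2$.
\end{lemma}

The gain $\beta(t)=2/(t+t_*)$ satisfies the following elementary bounds for $s\le t$, the last of which follows from the first:
\begin{equation}\label{e:elem}
\beta(s)\le\Big(1+\frac{t-s}{t_*}\Big)\beta(t),\qquad
2^{-t/(2t_*)}\lesssim t_*\beta(t),\qquad
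\int_0^t2^{-(t-s)/t_*}\beta(s)\,ds\lesssim t_*\beta(t).
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{t:up}.}
By Lemma~\ref{l:mix}, Lemma~\ref{l:rate} applies with $t_*=240\hat\tau$. This gives feasibility and i). Since $\alpha t_*=5$, \eqref{e:cons} yields
\[
\|\dot p_i\|\le\alpha\|x_i-p_i\|+\beta\lesssim\beta .
\]
By \eqref{e:elem}, condition \eqref{e:speed} holds with $\Lambda=1$, and ii) and iii) follow. \hfill$\square$

\subsection{Lower Bound for Arbitrary Gains}

\begin{theorem}\label{t:low}
Fix the graph and a time $T\ge\tau$. In each case below there are a problem with $C\le6$, a common initial point with $E_0\le1$, and a causal rule by which the oracle breaks ties, such that:
\begin{enumerate}[i).]
\item every consensus-based FW trajectory with a common gain has $e(T)\ge2^{-18}\,\tau/T$;
\item every consensus-based FW trajectory with individual gains has $e(T)\ge2^{-18}N^{-3}/T$.
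\end{enumerate}
\end{theorem}

The idea is that one agent penalizes a coordinate only after it exceeds a threshold. The agents in a distant set keep filling that coordinate until their contribution reaches the penalizing agent. By then the network average has overshot.

\noindent\textbf{Proof.}
Fix a nonempty proper subset $S\subset\mathcal V$ and a number $\sigma\in(0,1]$. Let $h=h^S$ attain its maximum $\tau_S$ at agent $o$, and assume $\tau_S\le T$. Put $\beta=\max_i\beta_i$. Divide $[0,T]$ into consecutive \emph{phases}, on each of which $\beta$ has integral one, and a remainder on which its integral is smaller. We construct a problem with $C\le3$ for which
\begin{equation}\label{e:claim}
e(T)\ge2^{-15}\sigma^3\tau_S/T
\end{equation}
whenever there is no phase, or $\frac1N\sum_{i\in S}\beta_i$ has integral at least $\sigma$ over the last phase.

\emph{Step 1: the problem.} Set
\[
\rho=\frac\sigma8,\qquad\theta=\frac{\rho^2\tau_S}{16T},\qquad
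Y=\frac{\rho}{4\theta}=\sqrt{\frac T{\theta\tau_S}}\ge32,\qquad
K=\lfloor Y^2\rfloor+2,\qquad\gamma=\frac{\theta\rho}{4\ln K}.
\]
Let $\Omega=\Sigma^K$, where $\Sigma=\{u\in\mathbb R^K:u\ge0,\ \sum_lu^l\le1\}$. Write $x^{kl}$ for coordinate $l$ of block $k$. Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{\theta,\max\{s-\theta,0\}\}$. It is convex and nonnegative, and $\psi(s)\ge\theta(s-\frac32\theta)$ for all $s$. Put
\[
\Psi_k(x)=\sum_l\psi(x^{kl}),\qquad F(x)=\gamma\ln\sum_ke^{\Psi_k(x)/\gamma},\qquad f_o=NF,\qquad f_i=0\quad(i\ne o).
\]
The function $F$ is convex and minimal at the origin, so
\begin{equation}\label{e:soft}
F(x)-F^*\ge\max_k\Psi_k(x)-\gamma\ln K=\max_k\Psi_k(x)-\theta\rho/4 .
\end{equation}

We have $\nabla F=\sum_k\pi_k\nabla\Psi_k$ with probability weights $\pi_k\propto e^{\Psi_k/\gamma}$, and $\|\nabla\Psi_k\|_*\le\theta$. Take $d,\tilde d\in\Omega-\Omega$. Along any segment in $\Omega$ with direction $d$, the derivative of $\nabla F^T\tilde d$ is almost everywhere
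\[
\sum_k\pi_k\sum_l\psi''(x^{kl})d^{kl}\tilde d^{kl}
+\frac1\gamma\operatorname{Cov}_\pi\big(\nabla\Psi_k^Td,\nabla\Psi_k^T\tilde d\big).
\]
Since $\Sigma$ has Euclidean diameter $\sqrt2$, its absolute value is at most $2+\theta^2/\gamma=2+(\ln K)/Y\le3$. Hence $C\le3$. All $x_i$ and $p_i$ start at the unit vector of coordinate $(1,1)$. As $\|\nabla F\|_*\le\theta$, we have $E_0\le3\theta\le\frac12$.

\emph{Step 2: the oracle.} A coordinate is \emph{exposed} from the first time at which its value in $x_o$ or $p_o$ is at least $\theta$. All gradients seen so far vanish on the unexposed coordinates, and therefore so does every $z_i$.

The oracle keeps one unexposed coordinate \emph{active}, starting with $(2,1)$. When the active coordinate $(k,l)$ is exposed, $(k,l+1)$ becomes active. At the end of a phase, after any such update, if the active coordinate $(k,l)$ has $l>1$, then $(k+1,1)$ becomes active.

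In the active block, agents in $S$ receive a minimizer over the convex hull of the exposed unit vectors and the active one. For all other pairs of an agent and a block, the oracle minimizes over the convex hull of the exposed unit vectors and the origin. The origin and all unexposed unit vectors have cost zero, so these answers are minimizers over $\Omega$. A coordinate other than $(1,1)$ stays zero until it is activated.

Between updates, this rule is again upper semicontinuous with convex compact values. It is therefore compatible with the existence of solutions of \eqref{e:old} and of Algorithm~\ref{a:new}.

\emph{Step 3: exposure is slow.} Suppose that a coordinate is activated at time $s$, and is exposed at time $t$ while still active. We claim that
\begin{equation}\label{e:slow}
(t-s)M\ge\theta\tau_S,\qquad M=\min\Big\{1,\int_s^t\beta\Big\}.
\end{equation}
Let $u_i$ and $\tilde u_i$ be its values in $x_i$ and $p_i$. They vanish at time $s$. They are at most $M$ on $[s,t]$, because averaging does not increase their maximum and the oracle increases it at rate at most $\beta$. Agents outside $S$ receive zero in this coordinate, so
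\[
\dot u_i\le-(\mathcal Lu)_i+\alpha(\tilde u_i-u_i),\qquad
\dot{\tilde u}_i\le\alpha(u_i-\tilde u_i)\qquad(i\notin S).
\]
Consider
\begin{equation}\label{e:super}
U_i(r)=M\Big(1-\frac{h_i}{\tau_S}+\frac{r-s}{\tau_S}\Big)\ge0,\qquad s\le r\le t .
\end{equation}
On $S$ we have $U_i\ge M$. Outside $S$, \eqref{e:h} gives $\dot U_i=-(\mathcal LU)_i\ge0$. The comparison principle for cooperative linear systems yields $u_i,\tilde u_i\le U_i$. At agent $o$ and time $t$, this is \eqref{e:slow}.

In particular, at most $T/(\theta\tau_S)=Y^2$ active coordinates are exposed. The oracle thus never runs out of blocks or coordinates.

\emph{Step 4: the overshoot.} Let block $k$ be active in the last phase, and let $J$ of its coordinates be exposed during that phase. Between consecutive exposures lie $J-1$ disjoint intervals. Their total length is at most $T$, and the integral of $\beta$ over them is at most one. By \eqref{e:slow} and the Cauchy--Schwarz inequality, $(J-1)\sqrt{\theta\tau_S}\le\sqrt T$. Hence $J\le Y+1$, which is also true if $J=0$.

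Let $m$ and $\tilde m$ be the sums of the first $J+1$ coordinates of block $k$ in $\bar x$ and $\bar p$. During the phase, these coordinates of $v_i$ sum to one for every $i\in S$. Since the graph is weight-balanced,
\[
\dot m\ge\alpha(\tilde m-m)-\beta m+\phi,\qquad
\dot{\tilde m}\ge\alpha(m-\tilde m)-\beta\tilde m+\phi,
\]
where $\phi=\frac1N\sum_{i\in S}\beta_i$ during the phase and $\phi=0$ afterwards. The integral of $\beta$ from the start of the phase to $T$ is less than two. By comparison, $m(T)\ge e^{-2}\sigma\ge\rho$. Therefore
\[
\Psi_k(\bar x(T))\ge\theta\Big(\rho-\frac32\theta(Y+2)\Big)\ge\theta(\rho-2\theta Y)=\frac{\theta\rho}2 .
\]
If there is no phase, the same comparison gives $\bar x^{11}(T)\ge e^{-1}\ge\rho$, and the last bound holds for $k=1$. In both cases \eqref{e:soft} gives $e(T)\ge\theta\rho/4$, which is \eqref{e:claim}.

i). Choose $S$ with $|S|\ge N/2$ and $\tau_S=\tau$, and take $\sigma=\frac12$.

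ii). Build two problems with $\sigma=1/(2N)$, one for $S_1=\mathcal V\setminus\{1\}$ and one for $S_2=\mathcal V\setminus\{2\}$. Both have $1\le\tau_S\le\tau$. Take the product of the feasible sets and add the costs, so that $C\le6$ and $E_0\le1$. Run the two oracles side by side. Since $\sum_{i\in S_1}\beta_i+\sum_{i\in S_2}\beta_i\ge\beta$, the condition for \eqref{e:claim} holds in at least one factor. The error in the other factor is nonnegative. \hfill$\square$

Some freedom of the oracle is necessary for so large a family. With exact global gradients, a common start and identical answers, the agents would simply reproduce the centralized flow. The example in Section~\ref{s:ex} does not rely on ties.

\subsection{Convergence Rate of Discretization}

Write $e^k=F(\bar x^k)-F^*$.

\begin{theorem}\label{t:disc}\
\begin{enumerate}[i).]
\item With $\alpha=1/(48\hat\tau)$, $\delta=\frac12$ and $\eta^k=2/(k+480\hat\tau)$, the iterates of \eqref{e:dx}--\eqref{e:dz} are feasible and $e^k\lesssim\hat\tau C/k+E_0\hat\tau^2/k^2$.
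\item For each integer $m\ge\tau$, there are a problem with $C\le3$, a common initial point with $E_0\le1$, and a causal rule for ties, such that \eqref{e:dx} has $e^m\ge2^{-19}\tau/m$. Here $\alpha\ge0$, the admissible $\delta$ and the steps $\eta^k\in[0,1]$ are arbitrary. Each $z_i^k$ may be any linear combination of the gradients that the agents have at their own blocks of $\bm X^l$ and $W\bm X^l$, $l\le k$.
\end{enumerate}
\end{theorem}
Part ii) with $\alpha=0$ and $\delta=1$ covers the scheme of \cite{wai} with one consensus round per iteration.

\noindent\textbf{Proof.}
i). All blocks of $\bm X^k$ are convex combinations of points of $\Omega$, and $\bar p^k=\bar x^k$. Put $k_*=480\hat\tau$ and $D_k=W^k-\Pi$. By Lemma~\ref{l:mix}, $\|D_k\|_\infty,\|D_k\|_1\lesssim2^{-k/k_*}$. Unrolling the recursions gives
\begin{align*}
(I-\Pi)\bm X^k&=D_k(I-\Pi)\bm X^0+\sum_{l<k}\eta^lD_{k-1-l}(\bm V^l-W\bm X^l),\\
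(I-\Pi)\bm Z^k&=D_k(I-\Pi)\bm G^0+\sum_{l<k}D_{k-1-l}(\bm G^{l+1}-\bm G^l).
\end{align*}
Since $\eta^l\le(1+(k-l)/k_*)\eta^k$, the first identity shows that $\|x_i^k-\bar x^k\|+\|p_i^k-\bar x^k\|\lesssim k_*\eta^k$. Hence
\[
\|p_i^{k+1}-p_i^k\|\le\frac\alpha2\|x_i^k-p_i^k\|+\eta^k\lesssim\eta^k .
\]
The second identity and $\Pi\bm Z^k=\Pi\bm G^k$ then bound the tracking error by $\varepsilon^k\lesssim Ck_*\eta^k+E_02^{-k/k_*}$. We have $\bar x^{k+1}=\bar x^k+\eta^k(\bar v^k-\bar x^k)$, so smoothness and inequality \eqref{e:fw} in the appendix give
\[
e^{k+1}\le(1-\eta^k)e^k+\eta^k\varepsilon^k+C(\eta^k)^2/2 .
\]
After multiplication by $(k+k_*)(k+k_*-1)$ this telescopes, and $(k+k_*)^2e^k\lesssim k_*^2E_0+Ck_*k$.

ii). Use the problem of Theorem~\ref{t:low}~i) with $T=2m$. A coordinate is now exposed at step $k$ once it is at least $\theta$ in one of agent $o$'s blocks of $\bm X^k$ or $W\bm X^k$. A phase ends as soon as its steps sum to at least $\frac14$. The oracle makes its updates before answering at each step.

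Suppose that a coordinate is activated at step $s$ and exposed, while active, at step $t>s$. Put $M=\min\{1,\sum_{s\le l<t}\eta^l\}$. Outside $S$, multiplication by $W$ raises the values \eqref{e:super} by at most $\delta M/\tau\le M/\tau$. By induction, agent $i$'s values are at most $U_i(l)$ in $\bm X^l$ and at most $U_i(l+1)$ in $W\bm X^l$, for $s\le l\le t$. Thus $\theta\tau\le(t-s+1)M\le2(t-s)M$. This is \eqref{e:slow} with two time units per step.

The steps between the exposures of a phase sum to less than $\frac14$, so again $J\le Y+1$. At the end of the last phase, its oracle answers have total weight at least $1-e^{-1/4}$ in $\bar x$. At least half of this weight comes from $S$, and the remaining steps retain at least $\frac34$ of it. The product exceeds $\rho=\frac1{16}$. If there is no phase, coordinate $(1,1)$ of $\bar x^m$ is at least $\frac34$. Step~4 now gives $e^m\ge2^{-18}\tau/T$. \hfill$\square$

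\subsection{Convergence Rate without Buffers}

\begin{theorem}\label{t:old}
Consider any solution of \eqref{e:old} with $\beta(t)=2/(t+t_*)$.
\begin{enumerate}[i).]
\item If $t_*=16\hat\tau^2$, then $e(t)\lesssim\hat\tau^3C/t+E_0t_*^2/t^2$.
\item If $a_{ij}=a_{ji}$ and $t_*=8\tau(2+\ln N)$, then $e(t)\lesssim\tau\ln^3(N\tau)\,C/t+E_0t_*^2/t^2$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}
Put $\omega(t)=\|\mathcal Le^{-\mathcal Lt}\|_\infty\le2$. Lemma~\ref{l:hit} gives
\begin{equation}\label{e:om}
\|e^{-\mathcal Lt}-\Pi\|_\infty\le2\tau\omega(t).
\end{equation}
Suppose that $e^{-\mathcal Lt_*}$ is mixing, and let $\Lambda=1+\int_0^{t_*}\omega$. Then $\omega(t+t_*)\le\omega(t)/2$, so $\int_0^\infty2^{s/(2t_*)}\omega(s)\,ds\lesssim\Lambda$. Variation of constants and \eqref{e:elem} yield
\[
\|\dot x_i(t)\|\le\beta(t)+\omega(t)+\int_0^t\omega(t-s)\beta(s)\,ds\lesssim\omega(t)+\Lambda\beta(t).
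\]
Moreover, $\int_0^t2^{-(t-s)/t_*}\omega(s)\,ds\lesssim\Lambda2^{-t/(2t_*)}$. By \eqref{e:elem}, condition \eqref{e:speed} holds. It remains to check mixing and to bound $\Lambda t_*$.

i). The matrix $I-\mathcal L$ is stochastic, and $e^{-\mathcal Lt}=\sum_k\varpi_k(t)(I-\mathcal L)^k$ with Poisson weights $\varpi_k(t)=e^{-t}t^k/k!$. Hence
\[
\omega(t)\le\sum_k|\dot\varpi_k(t)|=\frac1t\sum_k\varpi_k(t)|k-t|\le t^{-1/2}.
\]
By \eqref{e:om} for the graph and its reverse, $e^{-\mathcal Lt_*}$ is mixing. Also $\Lambda\le1+8\hat\tau$, so $\Lambda t_*\lesssim\hat\tau^3$.

ii). The matrix $e^{-\zeta\mathcal L}$ is a contraction on $\ell_2$ for $\operatorname{Re}\zeta\ge0$, and on $\ell_\infty$ for $\zeta\ge0$. By Stein's interpolation argument \cite[Ch.~III]{stein}, it is a contraction on $\ell_q$ for $q>2$ and $|\arg\zeta|<\pi/q$. Take $q=2+\ln N$. Cauchy's estimate gives
\[
\omega(t)\le\frac{N^{1/q}}{t\sin(\pi/q)}\le\frac{2q}t .
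\]
By \eqref{e:om} and symmetry, $e^{-\mathcal Lt_*}$ is mixing. Finally, $\Lambda\le1+2q+2q\ln(8\tau)$, so $\Lambda t_*\lesssim\tau\ln^3(N\tau)$. \hfill$\square$

\section{Examples}\label{s:ex}

The examples here are analytic. On the undirected ring with weights $\frac13$, $\tau$ is of order $N^2$. The optimal network factor is therefore $N^2$, whereas the bound in \cite{chen} gives $N^5$. On a bounded-degree expander with uniform weights the spectral gap is constant. Yet half of the agents lie at distance of order $\ln N$ from any given one, so the network factor must grow at least like $\ln N$.

On the directed ring, $(\mathcal Lu)_j=u_j-u_{j+1}$ and $\tau=\tau'=\lfloor N/2\rfloor$. Algorithm~\ref{a:new} has network factor $N$, although plain consensus needs time of order $N^2$. The next result shows that the cube in Theorem~\ref{t:old} cannot be reduced.

\begin{theorem}\label{t:ring}
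Consider \eqref{e:old} on the directed ring with $N\ge64$. Let $\beta:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing, with limit zero. For every $T\ge N^3$ there is a quadratic problem in $\mathbb R^3$, with $C\le4$ and with $E_0$ bounded independently of $T$, on which every solution from a given common initial point has
\[
e(T)\ge\frac{N^3}{3500\,T}.
\]
\end{theorem}

\noindent\textbf{Proof.}
Put $\chi_j=e^{-2\pi\mathrm ij/N}$, so that $\mathcal L\chi=\lambda\chi$ with $\lambda=a+\mathrm ib$, $a=1-\cos(2\pi/N)$ and $b=\sin(2\pi/N)$. For $N\ge64$,
\[
\frac ba=\cot\frac\pi N\ge20,\qquad\frac b{a^2}=\frac{\cos(\pi/N)}{2\sin^3(\pi/N)}\ge\frac{N^3}{63},\qquad a\ge\frac1T .
\]
Let $\epsilon=b/(20a^2T)$. With a number $r_0>0$ chosen below, set
\[
\Omega=\{(\xi,\ell)\in\mathbb C\times\mathbb R:|\xi|\le\ell\le1\},\qquad
f_j(\xi,\ell)=\tfrac12|\xi+r_0\chi_j|^2+\epsilon\ell,\qquad x_j(0)=(0,1).
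\]
Then $C\le4$ and $F-F^*=\frac12|\xi|^2+\epsilon\ell$.

For a direction $(\zeta,\epsilon)$ with $|\zeta|>\epsilon$, the only minimizer is $(-\zeta/|\zeta|,1)$, which is locally Lipschitz in $\zeta$. As long as $|\zeta|>\epsilon$, the unique solution of \eqref{e:old} is therefore $x_j=(\xi\chi_j,1)$, $z_j=(\zeta\chi_j,\epsilon)$, where
\begin{equation}\label{e:wave}
\dot\xi=-(\lambda+\beta)\xi-\beta\zeta/|\zeta|,\qquad\dot\zeta=-\lambda\zeta+\dot\xi,\qquad\xi(0)=0,\quad\zeta(0)=r_0 .
\end{equation}

\emph{The wave persists.} System \eqref{e:wave} does not depend on $T$. Write $\zeta=re^{\mathrm i\vartheta}$, $\xi=-(P-\mathrm iQ)e^{\mathrm i\vartheta}$ and $\mu=a+\beta$. While $r>0$,
\[
\dot r=-ar-\beta+\mu P+bQ,\qquad
\dot P=\beta-\mu P-\frac{(bP-\mu Q)Q}r,\qquad
\dot Q=-\mu Q+\frac{(bP-\mu Q)P}r .
\]
The equation for $P$ is linear in $P$ with nonnegative forcing, and likewise for $Q$. Hence $P,Q\ge0$. For $s=P+Q$ and $H=rQ$, we obtain
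\begin{align}
\dot s&\ge\beta-\mu s-(b+\mu)s^2/(4r),\label{e:s}\\
\dot H&=-(a+\mu+\beta/r)H+b(P^2+Q^2),\label{e:H}\\
\dot r&\ge-ar-\beta+bH/r .\label{e:r}
\end{align}
Define the nonincreasing functions
\[
s_*(t)=\frac{\min\{\beta(t),a\}}{4a},\qquad r_*(t)=\frac{b\,s_*(t)}{5a}\ge\frac{\min\{\beta(t),a\}}a .
\]
We claim that $r>r_*$ at all times if $r_0$ is large enough. Choose $t_0\ge2/a$ with $\beta(t_0)\le a$, and put $t_1=t_0+1/a$. By \eqref{e:r}, $r\ge r_0e^{-at_1}-\beta(0)t_1$ on $[0,t_1]$. Fix $r_0$ so that this bound exceeds $r_*(0)$. Suppose that $r=r_*$ for the first time at some $t_2>t_1$.

At any time in $[0,t_2]$ with $s\le s_*$, we have
\[
\mu s\le\frac\beta2,\qquad\frac{bs^2}{4r}\le\frac{5\beta}{16},\qquad\frac{\mu s^2}{4r}\le\frac\beta{32},
\]
so \eqref{e:s} gives $\dot s\ge\beta/8$. Since $\beta$ and $s_*$ are nonincreasing, $s$ reaches $s_*$ by time $2/a$ and cannot fall below it before $t_2$.

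On $[t_0,t_2]$ we have $\beta\le a$ and $\beta\le ar$. Then \eqref{e:H} gives $\dot H\ge-4aH+bs_*^2/2$, and so
\[
H(t_2)\ge(1-e^{-4})\frac{b\,s_*(t_2)^2}{8a}\ge\frac{b\,s_*(t_2)^2}{9a}.
\]
By \eqref{e:r}, $\dot r(t_2)\ge(\frac{25}9-2)\,a\,r_*(t_2)>0$. This is impossible, because $r>r_*\ge r(t_2)$ before $t_2$. The claim follows.

\emph{The wave blocks progress.} While $\beta(t)\ge1/T$, we have $r>r_*\ge\epsilon$, so every agent keeps $\ell=1$. On the rest of $[0,T]$, the integral of $\beta$ is at most one and $\dot{\bar\ell}\ge-\beta\bar\ell$. Thus
\[
e(T)\ge\epsilon\,\bar\ell(T)\ge\epsilon\exp(-1)\ge\frac{N^3}{3500\,T}.
\]
Finally, $E_0\le\epsilon+2r_0$ is bounded independently of $T$. \hfill$\square$

The same proof applies to a constant gain $\beta\le a$. With $\epsilon=b\beta/(20a^2)$, the error then equals $\epsilon$ forever.

\section{Discussions}\label{s:disc}

We showed that the optimal rate of consensus-based FW dynamics is the curvature times the hitting time, divided by $t$. This answers the two questions of \cite{chen} on rates and gains. The continuous-time dynamics converges at rate $1/t$, and no constant or adaptive gain improves that order in the worst case. On digraphs, local buffers can reduce the network factor from $\tau^3$ to $\tau$.

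The results have limits. The lower bounds concern the architecture of Definition~\ref{d:class} and its discrete analogue. They do not cover accelerated or nonlinear consensus (see, e.g., \cite{scaman}), nor methods that use an inner product to add disagreement terms to the oracle's direction \cite{li,yu}. The hard problems in Theorem~\ref{t:low} use unfavorable ties, and their dimension grows with $T/\tau$. Algorithm~\ref{a:new} needs an upper estimate of the hitting times. It remains open whether $\tau'$ is necessary when gradients must also travel through the network, and what the sharp network factor is for individual gains.

\section*{Appendix}

\section*{Proof of Lemma \ref{l:hit}}

We use the maximum principle: if $u\le0$ on a nonempty set $S$ and $\mathcal Lu\le0$ outside $S$, then $u\le0$. Indeed, a positive maximum would propagate along the edges until it reached $S$.

Let $c=\|\mathcal Lu\|_\infty$, let $m$ be a median of $u$, and let $S=\{i:u_i\le m\}$. The maximum principle applied to $u-m-ch^S$ gives $u\le m+c\tau$. In the same way $u\ge m-c\tau$, which proves the first assertion.

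For $\alpha>0$, the matrix $R=\alpha(\mathcal L+\alpha I)^{-1}$ is doubly stochastic, and $\mathcal LR=\alpha(I-R)$. The first assertion gives
\begin{equation}\label{e:res}
\|R-\Pi\|_\infty\le4\tau\alpha .
\end{equation}
Take $\alpha=1/(8\tau)$ and $k=\lceil\log_2(2N)\rceil$. Then $\|R^k-\Pi\|_\infty\le1/(2N)$, so all entries of $R^k$ are at least $1/(2N)$.

Let $h$ solve \eqref{e:h} for $\mathcal L^T$ and a set with $|S|\ge N/2$. Then $\mathcal L^Th\le1$ at every agent, so $h-R^Th=\alpha^{-1}R^T\mathcal L^Th\le8\tau$. Iterating, and using $h=0$ on $S$, we get
\[
h\le(R^T)^kh+8\tau k\le\tfrac34\max_ih_i+8\tau k .
\]
Hence $\max_ih_i\le32\tau k$. \hfill$\square$

\section*{Proof of Lemma \ref{l:mix}}

Transposition reverses the graph, so it suffices to bound $\|\cdot\|_\infty$. Let $x,p\in\mathbb R^N$ solve
\[
\dot x=-(\mathcal L+\alpha I)x+\alpha p,\qquad\dot p=\alpha(x-p),
\]
with initial entries in $[-1,1]$. All entries stay in $[-1,1]$, so $\|\dot p\|_\infty\le2\alpha$. With $R$ as above, $d=x-Rp$ satisfies $\dot d=-(\mathcal L+\alpha I)d-R\dot p$. Consequently,
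\[
x(t)=R\Big(p(t)-\int_0^te^{-(\mathcal L+\alpha I)(t-s)}\dot p(s)\,ds\Big)+e^{-(\mathcal L+\alpha I)t}d(0).
\]
The vector in parentheses has norm at most $3$, and $\|d(0)\|_\infty\le2$. By \eqref{e:res} and $12\tau\alpha\le\frac14$,
\[
\|(I-\Pi)x(t)\|_\infty\le\tfrac14+4e^{-\alpha t}.
\]
The equation for $p$ then gives
\[
\|(I-\Pi)p(t)\|_\infty\le\tfrac14+(2+4\alpha t)e^{-\alpha t}.
\]
Each of $\bar x$ and $\bar p$ differs from the conserved mean $(\bar x+\bar p)/2$ by at most $e^{-2\alpha t}$. At $\alpha t_*=5$, the total deviation is at most $\frac14+22e^{-5}+e^{-10}<\frac12$.

For the iteration with $I-\mathcal M/2$, put $B=I-(\mathcal L+\alpha I)/2$ and $\nu=\|B\|_\infty=1-\alpha/2$. Now $d^{k+1}=Bd^k-R(p^{k+1}-p^k)$ and $\|p^{k+1}-p^k\|_\infty\le\alpha$. The same three bounds become
\[
\tfrac14+4\nu^k,\qquad\tfrac14+2\nu^k+2\alpha k\nu^{k-1},\qquad(1-\alpha)^k .
\]
At $k=2t_*=10/\alpha$, the total deviation is at most $\frac14+23e^{-5}+e^{-10}<\frac12$. \hfill$\square$

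\section*{Proof of Lemma \ref{l:rate}}

Both dynamics have the form \eqref{e:stack} with $\mathcal Q$ in place of $\mathcal M$ and $g_i=\nabla f_i(\xi_i)$. For \eqref{e:old}, the stacks have only their first half. With $A(t)=\exp\int_0^t\beta$,
\[
A(t)\bm X(t)=e^{-\mathcal Qt}\bm X(0)+\int_0^te^{-\mathcal Q(t-s)}\dot A(s)\bm V(s)\,ds .
\]
Since $e^{-\mathcal Qt}$ is stochastic, all blocks of $\bm X(t)$ lie in $\Omega$. Averaging the equations gives $\bar\xi=\bar x$, $\dot{\bar x}=\beta(\bar v-\bar x)$ and $\Pi\bm Z=\Pi\bm G$.

Put $D_t=e^{-\mathcal Qt}-\Pi$. Mixing and the identity $D_{s+t}=D_sD_t$ give $\|D_t\|_\infty,\|D_t\|_1\le4\cdot2^{-t/t_*}$. We have
\begin{align*}
(I-\Pi)\bm X(t)&=D_t(I-\Pi)\bm X(0)+\int_0^tD_{t-s}\beta(s)(\bm V(s)-\bm X(s))\,ds,\\
(I-\Pi)\bm Z(t)&=D_t(I-\Pi)\bm G(0)+\int_0^tD_{t-s}\dot{\bm G}(s)\,ds .
\end{align*}
Differences of points of $\Omega$ have norm at most one. The first identity, the row-sum bound and \eqref{e:elem} therefore give \eqref{e:cons}. In the second identity, use the column-sum bound, $\|\dot g_i\|_*\le C_i\|\dot\xi_i\|$ and \eqref{e:speed}. This gives
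\[
\frac1N\sum_i\|z_i-\bar g\|_*\lesssim E_02^{-t/t_*}+\Lambda Ct_*\beta(t).
\]
Since $\|\bar g-\nabla F(\bar x)\|_*\le C\max_i\|\xi_i-\bar x\|\lesssim Ct_*\beta(t)$, the bound on $\varepsilon$ follows.

Let $x^*$ be an optimal point. The definition of $v_i$ gives $z_i^T(v_i-x^*)\le0$, and hence $\nabla F(\bar x)^T(v_i-x^*)\le\|z_i-\nabla F(\bar x)\|_*$. Averaging over $i$ and using convexity, we obtain
\begin{equation}\label{e:fw}
\nabla F(\bar x)^T(\bar v-\bar x)\le-\big(F(\bar x)-F^*\big)+\varepsilon .
\end{equation}
Thus $\dot e\le\beta(\varepsilon-e)$, and
\[
(t+t_*)^2e(t)\le t_*^2e(0)+\int_0^t2(s+t_*)\varepsilon(s)\,ds\lesssim t_*^2E_0+\Lambda Ct_*t .
\]
This proves the bound on $e(t)$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{fw} M.~Frank and P.~Wolfe, ``An algorithm for quadratic programming,'' \emph{Naval Research Logistics Quarterly}, vol.~3, pp.~95--110, 1956.

\bibitem{jaggi} M.~Jaggi, ``Revisiting Frank-Wolfe: Projection-free sparse convex optimization,'' in \emph{International Conference on Machine Learning}, 2013, pp.~427--435.

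\bibitem{jg} M.~Jacimovic and A.~Geary, ``A continuous conditional gradient method,'' \emph{Yugoslav Journal of Operations Research}, vol.~9, no.~2, pp.~169--182, 1999.

\bibitem{lan} G.~Lan, ``The complexity of large-scale convex programming under a linear optimization oracle,'' arXiv:1309.5550, 2013.

\bibitem{wai} H.-T.~Wai, J.~Lafond, A.~Scaglione, and E.~Moulines, ``Decentralized Frank-Wolfe algorithm for convex and nonconvex problems,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~11, pp.~5522--5537, 2017.

\bibitem{jiang} X.~Jiang, X.~Zeng, L.~Xie, J.~Sun, and J.~Chen, ``Distributed stochastic projection-free solver for constrained optimization,'' arXiv:2204.10605, 2022.

\bibitem{hou} J.~Hou, X.~Zeng, G.~Wang, J.~Sun, and J.~Chen, ``Distributed momentum-based Frank-Wolfe algorithm for stochastic optimization,'' arXiv:2208.04053, 2022.

\bibitem{chen} G.~Chen, P.~Yi, Y.~Hong, and J.~Chen, ``Distributed optimization with projection-free dynamics,'' arXiv:2105.02450, 2021.

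\bibitem{as} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' arXiv:1506.01900, 2015.

\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, and L.~Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' arXiv:1806.00291, 2018.

\bibitem{tian} Q.~Tian, L.~Chai, and J.~Xu, ``Exact worst-case convergence rates of distributed gradient tracking methods,'' arXiv:2607.23601, 2026.

\bibitem{alg} S.~A.~Alghunaim, H.~Cai, and A.~H.~Sayed, ``On the spectral dependence of decentralized stochastic gradient tracking,'' arXiv:2611.07958, 2026.

\bibitem{ps} Y.~Peres and P.~Sousi, ``Mixing times are hitting times of large sets,'' \emph{Journal of Theoretical Probability}, vol.~28, pp.~488--519, 2015.

\bibitem{oliveira} R.~I.~Oliveira, ``Mixing and hitting times for finite Markov chains,'' \emph{Electronic Journal of Probability}, vol.~17, 2012.

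\bibitem{clp} F.~Chen, L.~Lov\'asz, and I.~Pak, ``Lifting Markov chains to speed up mixing,'' in \emph{ACM Symposium on Theory of Computing}, 1999, pp.~275--281.

\bibitem{gn} C.~Guzm\'an and A.~Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{Journal of Complexity}, vol.~31, no.~1, pp.~1--14, 2015.

\bibitem{gc} B.~Gharesifard and J.~Cort\'es, ``Distributed continuous-time convex optimization on weight-balanced digraphs,'' \emph{IEEE Transactions on Automatic Control}, vol.~59, no.~3, pp.~781--786, 2014.

\bibitem{ac} J.-P.~Aubin and A.~Cellina, \emph{Differential Inclusions}. Springer, 1984.

\bibitem{stein} E.~M.~Stein, \emph{Topics in Harmonic Analysis Related to the Littlewood-Paley Theory}. Princeton University Press, 1970.

\bibitem{li} Y.~Li, C.~Qu, and H.~Xu, ``Communication-efficient projection-free algorithm for distributed optimization,'' arXiv:1805.07841, 2018.

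\bibitem{yu} Y.~Yu and B.~A\c{c}{\i}kme\c{s}e, ``RC circuits based distributed conditional gradient method,'' arXiv:2003.06949, 2020.

\end{thebibliography}

\end{document}
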